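# THE LARGEST CORRELATION COEFFICIENT OF REGULARLY VARYING DATA IN POLYNOMIAL DIMENSION: LIMIT LAWS, THRESHOLDS, AND A BREAKDOWN OF THE POISSON APPROXIMATION

Claude

*Autonomous unpublished manuscript*

The largest off-diagonal entry of a sample correlation matrix has a Gumbel limit when the data have enough moments. We determine its distribution when those moments are missing. We assume $n$ samples of $p=n^{\gamma+o(1)}$ variables, $\gamma>0$, with i.i.d. entries whose tail is regularly varying of index $\nu>0$. We also assume $\nu+2\gamma>1$, which is automatic if the mean is finite or $p\ge\sqrt n$. A single formula then approximates the distribution uniformly. It yields Gumbel, Fréchet and Weibull phases, and the limit laws at both transitions. The usual Poisson approximation, which treats the coefficients as independent, fails in an intermediate range of dimensions: if the tail is asymptotic to a power and $2\gamma+2<\nu<4\gamma+2$, its exponent must be divided by $\nu-2\gamma-1$. Finally, we give a closed-form threshold with asymptotically exact false alarm rate in all these phases. If $\nu\ge2$ or $p\ge\sqrt n$, it is computed from the data alone.

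*AMS subject classifications:* Primary 60G70; secondary 60F05, 62H20.

## 1. Introduction.

Correlation screening declares two variables dependent when their sample correlation $R_{ij}$ exceeds a threshold [10]. To control false alarms, one needs the distribution of $L_n=\max_{i<j}|R_{ij}|$ for $n$ samples of $p$ independent variables.

Jiang [11] proved that $nL_n^2-4\ln p+\ln\ln p$ has a Gumbel limit when $p$ is proportional to $n$. His moment assumption was weakened in [20, 15, 12], and the joint law of the top entries was found in [9]. For $p\asymp n^\gamma$ this theory needs essentially $4\gamma+2$ moments [15]. Results for faster growth of $p$ assume exponential-type moments or spherical symmetry [5, 6, 19]. Thus every distribution with a power tail leaves the scope of the i.i.d. theory at some polynomial dimension. For Student's $t_7$ this happens at $p\approx n^{5/4}$.

Birnbaum and Nadler [4] asked how accurate thresholds depend on the underlying distribution. They start from the Poisson approximation

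$$\Pr[L_n\le t]\approx\exp\Big(-\binom p2\Pr[|R_{12}|>t]\Big),\tag{1}$$

and refine the tail of one coefficient by an Edgeworth expansion. For Gaussian data the coefficients are pairwise independent, which justifies (1). For other data, their Claim 4.1 isolates the dependence between $R_{12}$ and $R_{13}$ as an error term and leaves its study open.

In this paper we treat both questions for regularly varying tails, including those with infinite variance. Large correlations then have a second source, a *collision*, in which two variables have outliers in the same sample. The table summarizes our results when $\Pr[|X|>x]\sim c_0x^{-\nu}$ with $\nu>2$, and $p=n^{\gamma+o(1)}$.

| Dimension | Order of magnitude | Limit law | Eq. (1) |
|---|---|---|---|
| $0<\gamma<\frac{\nu-2}4$ | $L_n\sim2\sqrt{\ln p/n}$ | Gumbel (known) | valid |
| $\frac{\nu-2}4<\gamma<\frac{\nu-2}2$ | $L_n\asymp (np^2\ln n)^{1/\nu}/n$ | Fréchet | **false** |
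| $\frac{\nu-2}2\le\gamma<\frac{\nu-1}2$ | $L_n\asymp (np^2\ln n)^{1/\nu}/n$ | Fréchet | valid |
| $p\sim Cn^{(\nu-1)/2}$ | $L_n\asymp1$ | continuous law on $(0,1)$ | valid |
| $\gamma>\frac{\nu-1}2$ | $1-L_n\asymp n(np^2)^{-1/\nu}$ | Weibull | valid |

In the second row, (1) gives the wrong threshold even if $\Pr[|R_{12}|>t]$ is known exactly. A fixed fraction of this probability comes from outliers too large to appear in a typical data matrix.

Our proof conditions on the values in each column, leaving only their order random, as in Pitman's permutation test [18]. This restores pairwise independence for every distribution. We then show that the conditional expected number of exceedances concentrates, although not always around its mean.

Several ingredients have precedents. Splitting a tail into a Gaussian part and one large summand is classical [17], and Mikosch and Yslas [16] use it to obtain Gumbel and Fréchet limits for maxima of *independent* random walks. Collisions underlie the necessary moment conditions in [12, 19]. The closest work concerns the spectrum of heavy-tailed correlation matrices. Lin, Pan, Zhao and Zhou [14] use collisions to produce two nearly collinear variables when $x^3\Pr[|X|>x]\to\infty$, which matches our last transition at $\gamma=1$. Li, Lin, Liu, Xie and Zhao [13] show that collisions drive spectral outliers, with Poisson limits in critical regimes. To our knowledge, the phase diagram of $L_n$ and the correction to (1) are new.

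Section 2 states the results. Section 3 counts collisions, Section 4 relates the count to $L_n$, and Section 5 derives the limit laws. Technical lemmas are proved in the appendix.

## 2. Problem Setup and Main Results.

Let $X_{kj}$, $k\le n$, $j\le p$, be i.i.d. copies of $X$, and let $\bar X_j$ be the mean of column $j$. Put

$$D_j^2=\sum_k(X_{kj}-\bar X_j)^2,\qquad U_{kj}=\frac{X_{kj}-\bar X_j}{D_j},\qquad R_{ij}=\sum_kU_{ki}U_{kj},$$

with $U_{kj}=0$ for a constant column. Write $F(x)=\Pr[|X|>x]$ for the tail of $|X|$, and $\bar\Phi$ for the standard normal tail.

**Assumption A.** *For some $\nu>0$, $F(yx)/F(x)\to y^{-\nu}$ as $x\to\infty$, for every $y>0$. Moreover, $\ln p/\ln n\to\gamma\in(0,\infty)$ and $\nu+2\gamma>1$.*

No symmetry, tail balance or density is assumed. We use three scales. Choose $a=a_n$ and $m=m_n$ with

$$npF(a)\to1,\qquad np^2F(m)^2\to1.$$

Thus $a$ is the size of the largest entry of the matrix, and $m$ is the largest size reached by two entries of one row. The third scale $b=b_n$ is the effective length of a column. If $X$ has finite variance $\sigma^2$, let $b=\sigma\sqrt n$. Otherwise choose $b\to\infty$ with

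$$n\mathbb E[X^2;|X|\le b]\sim b^2\quad(\nu=2),\qquad nF(b)\to\frac{\sin(\pi\nu/2)}{\pi\nu/2}\quad(\nu<2).\tag{2}$$

### 2.1. *The distribution of the largest coefficient.*

Let $Y,Y'$ be independent copies of $\min(|X|,a)$. For $0\le t\le1$ define

$$\Lambda_C(t)=n\binom p2\Pr\left[\frac{YY'}{\sqrt{(b^2+Y^2)(b^2+Y'^2)}}>t\right],\qquad \Lambda_G(t)=\chi\,p(p-1)\bar\Phi(t\sqrt n),\tag{3}$$

and $\Lambda=\Lambda_G+\Lambda_C$. Here $\chi=1$ if $\nu+4\gamma>2$, and $\chi=0$ otherwise. In particular, $\chi=1$ whenever $\nu\ge2$ or $p\ge\sqrt n$. Let $\mathcal F$ be the $\sigma$-field generated by the order statistics of each column.

**Theorem 2.1.** *Under Assumption A,*

$$\sup_{0\le t\le1}\left|\Pr[L_n\le t\mid\mathcal F]-e^{-\Lambda(t)}\right|\to0\quad\text{in probability},$$

*and hence the same approximation holds for $\Pr[L_n\le t]$. Moreover, for fixed $k$, the values of $\Lambda$ at the $k$ largest $|R_{ij}|$, $i<j$, converge jointly in law to the first $k$ points of a unit rate Poisson process.*

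The sample variances are $\mathcal F$-measurable. Hence $L_n$ is asymptotically independent of the maximal diagonal entry of the sample covariance matrix, even when both are driven by outliers.

### 2.2. *Limit laws.*

Let $\tau_n=\inf\{t:\Lambda_C(t)\le1\}$ and $\kappa_n=\tau_n/(2\sqrt{\ln p/n})$. Let $\Xi$ have the Fréchet law $\Pr[\Xi\le y]=\exp(-y^{-\nu})$. Note that $m/b\to0$ if $2\gamma+1<\max(\nu,2)$, and $m/b\to\infty$ if $2\gamma+1>\max(\nu,2)$.

**Theorem 2.2.** *Let Assumption A hold.*

(i) *Suppose that $\nu=4\gamma+2$ and $\kappa_n\to\kappa<\infty$, or that $\nu>4\gamma+2$, in which case put $\kappa=0$. Then $L_n/(2\sqrt{\ln p/n})\Rightarrow\max(1,\kappa\Xi)$, and*

$$\Pr[nL_n^2-4\ln p+\ln\ln p\le y]\to\exp\Big(-\kappa^\nu-\frac{e^{-y/2}}{\sqrt{8\pi}}\Big).$$

(ii) *If $\nu<4\gamma+2$ and $m/b\to0$, or if $\nu=4\gamma+2$ and $\kappa_n\to\infty$, then $L_n/\tau_n\Rightarrow\Xi$.*

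(iii) *If $m/b\to\mu\in(0,\infty)$, then for $0<t<1$,*

$$\Pr[L_n\le t]\to\exp\Big(-\frac{\nu^2\mu^{2\nu}}8\iint_{u,v>0,\ (1+u)(1+v)<t^{-2}}(uv)^{\nu/2-1}\,du\,dv\Big).$$

(iv) *If $m/b\to\infty$, then for $y>0$,*

$$\Pr\Big[\frac{2m^2}{b^2}(1-L_n)>y\Big]\to\exp\Big(-\frac{\Gamma(1+\nu/2)^2}{2\,\Gamma(1+\nu)}\,y^\nu\Big).$$

*If $F(x)\sim c_0x^{-\nu}$, $\nu\le4\gamma+2$ and $2\gamma+1<\max(\nu,2)$, then*

$$\tau_n\sim b^{-2}\big(\tfrac12c_0^2\,d\,np^2\ln n\big)^{1/\nu},\qquad d=\min\{1,\ \max(\nu,2)-2\gamma-1\}.\tag{4}$$

The Gumbel limit for $\nu>4\gamma+2$ is known [15] and is included for completeness.

### 2.3. *Validity of the Poisson approximation.*

Borrowing a term from extreme value theory, we say that the correlations have *extremal index* $\theta$ if

$$\sup_t\Big|\Pr[L_n\le t]-\exp\Big(-\theta\binom p2\Pr[|R_{12}|>t]\Big)\Big|\to0.$$

**Theorem 2.3.** *Let Assumption A hold.*

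(a) *If $\nu<2\gamma+2$ or $\nu>4\gamma+2$, then $\theta=1$.*

(b) *If $2\gamma+2\le\nu<4\gamma+2$ and $F(x)\sim c_0x^{-\nu}$, then $\theta=1/(\nu-2\gamma-1)$.*

(c) *If $2\gamma+2<\nu<4\gamma+2$ and $F(x)\sim x^{-\nu}e^{-\sqrt{\ln x}}$, then the uniform distance between the two sides of (1) tends to $1$.*

For example, $t_5$ data with $p\asymp n$ have $\theta=1/2$. A threshold set by (1) at nominal level $\alpha$ then has limiting false alarm rate $1-\sqrt{1-\alpha}$.

### 2.4. *A threshold computed from the data.*

Let $W_{kj}=\sqrt{n/(n-1)}\,U_{kj}$. This is the correlation between column $j$ and the indicator of row $k$, so $|W_{kj}|\le1$. Define

$$N_{ij}(t)=\frac1n\#\{(k,l):|W_{ki}W_{lj}|>t\},\qquad \hat\Lambda(t)=\Lambda_G(t)+\sum_{i<j}N_{ij}(t).\tag{5}$$

**Theorem 2.4.** *For $\alpha\in(0,1)$, let $\hat t=\inf\{t:\hat\Lambda(t)\le-\ln(1-\alpha)\}$. Under Assumption A, $\Pr[L_n>\hat t\,]\to\alpha$.*

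If $\nu\ge2$ or $p\ge\sqrt n$, this threshold needs no further knowledge of the tail or of the phase. It is a closed-form substitute for the permutation test. The sum in (5) is evaluated by sorting the numbers $|W_{kj}|$, with no resampling.

The condition $\nu+2\gamma>1$ marks a real transition. Below it, the subtraction of the sample means creates larger correlations than collisions do.

**Proposition 2.5.** *Let Assumption A hold with $\nu+2\gamma<1$ instead. Let $T_{(1)}\ge T_{(2)}$ be the two largest of the numbers $|\sum_kX_{kj}|/(\sum_kX_{kj}^2)^{1/2}$, $j\le p$. Then $nL_n-T_{(1)}T_{(2)}\to0$ in probability, and the conclusion of Theorem 2.1 fails.*

We do not treat the line $\nu+2\gamma=1$, nor the extremal index on the line $\nu=4\gamma+2$. We claim no rates of convergence.

## 3. Counting Collisions.

We write $O(n^{-\infty})$ for a quantity smaller than every power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\infty})$. Constants $c,C>0$ do not depend on $n$. We use freely the uniform convergence theorem and Potter's bounds for regularly varying functions [3]. In particular,

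$$F(x/y)\le Cy^{\nu+1}F(x)\qquad(x>0,\ y\ge1).\tag{6}$$

Put $\beta=\min(\nu,2)$, $r=\max(1,\beta)$, $A=a/b$ and $M=m/b$. Then

$$b=n^{1/\beta+o(1)},\qquad A=n^{(\gamma+1)/\nu-1/\beta+o(1)},\qquad M^2=n^{(2\gamma+1)/\nu-2/\beta+o(1)}.\tag{7}$$

Let $\zeta(t)=t/\sqrt{1-t^2}$. Then $\zeta(ww')=h(\zeta(w),\zeta(w'))$, where

$$h(u,v)=\big(u^{-2}+v^{-2}+(uv)^{-2}\big)^{-1/2}\le\min(u,v,uv).$$

Set $Z_{kj}=\zeta(|W_{kj}|)$. With $\xi,\xi'$ independent copies of $|X|/b$, define for $0<B\le\infty$

$$H_B(z)=n\binom p2\Pr[h(\xi\wedge B,\xi'\wedge B)>z].$$

Thus $\Lambda_C(t)=H_A(\zeta(t))$. Markov's inequality gives, for $0<\epsilon<\nu$,

$$H_\infty(z)\le C_\epsilon\,np^2(b^2z)^{-(\nu-\epsilon)}.\tag{8}$$

### 3.1. *Three lemmas.*

The following lemmas are proved in the appendix.

**Lemma 3.1.** *Let $\mathbf x$ consist of $n'$ i.i.d. copies of $X$, where $n-2\le n'\le n$. Let $\bar x$ be their mean, and $D=\|\mathbf x-\bar x\mathbf 1\|_2$. Fix $\epsilon>0$.*

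(a) *For every subspace $E$ of dimension at most two, $\operatorname{dist}(\mathbf x,E)\ge bn^{-\epsilon}$ w.o.p. The probability bound is uniform in $E$.*

(b) *W.o.p., $\|\mathbf x\|_\beta\le n^\epsilon D$, $\ |\bar x|\le n^{-1/r+\epsilon}D$ and $\|\mathbf x-\bar x\mathbf 1\|_r\le n^\epsilon D$.*

**Lemma 3.2.** *Fix $\eta>0$. Uniformly in $u,v\ge n^{-1/r+\eta}$,*

$$\Pr[Z_{11}>u]=(1+o(1))F(bu)+O(n^{-\infty}),$$

$$\Pr[Z_{11}>u,\ Z_{21}>v]\le C\Pr[Z_{11}>u]\Pr[Z_{11}>v]+O(n^{-\infty}).$$

We combine this with a *comparison principle*. Let a set in $(u_0,\infty]^2$ be open and increasing in each coordinate. Its nonempty sections are half-lines $(u,\infty]$ with $u\ge u_0$. Suppose two independent variables are replaced by others whose tails on $[u_0,\infty)$ are $(1+o(1))\kappa$ times as large. Replacing one at a time shows that the probability of the set is multiplied by $(1+o(1))\kappa^2$. Additive errors $O(n^{-\infty})$ keep their order.

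**Lemma 3.3.** *Let $B<\infty$ and $z$ depend on $n$, and put $z_*=z\max(1,1/B)$. Suppose $bz_*\to\infty$ and $z_*/B\to0$. Then for fixed $K>0$ and $y\ge1$:*

(a) $np^2F(bB)F(bz_*)=o(H_B(z))$.

(b) $H_{KB}(z)\sim H_B(z)$.

(c) $H_B(yz)\ge(y^{-2\nu}-o(1))H_B(z)$.

(d) *If $B=1$, then $H_\infty(z)\sim H_1(z)$. If $B\le1$, then*

$$H_B(z)\sim\frac\nu2np^2\int_{bz/B}^{bB}F(x)F(b^2z/x)\frac{dx}x,\qquad H_B(yz)\sim y^{-\nu}H_B(z).\tag{9}$$

### 3.2. *Location of the threshold.*

Call a sequence $t=t_n\in(0,1)$ a *level* if $\Lambda(t)=O(1)$. Write $z=\zeta(t)$ and $z_*=z\max(1,1/A)$, and define $t_y$ by $\zeta(t_y)=yz$.

If $z\le\delta^2h(M,M)$ with $\delta<1$ fixed, then $\Lambda_C(t)\ge n\binom p2F(\delta m)^2\to\delta^{-2\nu}/2$. Hence $\Lambda_C(t)=O(1)$ implies

$$z\ge c\min(M,M^2).\tag{10}$$

Consequently, for every sufficiently small $\eta=\eta(\nu,\gamma)>0$, every level eventually satisfies

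$$\begin{aligned}&t\ge n^{-1/r+3\eta},\quad \Lambda_G(t)=O(n^{-\infty})&&\text{if }\nu<4\gamma+2,\\ &nt^2\ge\gamma\ln n,\quad A\le n^{-3\eta}&&\text{if }\nu\ge4\gamma+2.\end{aligned}\tag{11}$$

For the first line, the exponent of $M^2$ in (7) exceeds $-1/r$, and it exceeds $-1/2$ when $\chi=1$. For $\nu<1$ this uses $\nu+2\gamma>1$. The second line, where $r=2$ and $\chi=1$, follows from $\Lambda_G(t)=O(1)$ and (7). In both cases $z_*\ge n^{-1/r+3\eta}$, so $bz_*\to\infty$.

For fixed $y,K>0$, every level satisfies

$$pF(bz_*)\to0,\qquad H_{KA}(yz)=\Lambda_C(t_y)+o(1)=O(1),\tag{12}$$

$$\lim_{y\to1}\limsup_n|\Lambda_C(t_y)-\Lambda_C(t)|=0.\tag{13}$$

Along subsequences with $z_*/A\to0$, these follow from Lemma 3.3(a)–(c) and $npF(a)\to1$. Along subsequences with $z_*\ge cA$, we have $F(bz_*)=O(1/(np))$ and $H_{KA}(yz)\le Cnp^2F(bz_*)^2$, so all the quantities are $O(1/n)$.

For every $\lambda>0$ there is a level with $\Lambda(t)\to\lambda$. Indeed, take $t=\inf\{u:\Lambda(u)\le\lambda\}$. Then $\Lambda(t)\le\lambda\le\Lambda(t-)$, and the jump tends to zero by (13).

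### 3.3. *Concentration of the count.*

**Proposition 3.4.** *For every level $t$ and fixed $y>0$, in probability,*

$$\sum_{i<j}N_{ij}(t_y)-\Lambda_C(t_y)\to0,\qquad\sum_i\Big(\sum_{j\ne i}N_{ij}(t_y)\Big)^2\to0.$$

*Proof.* Fix $K\ge1$ and put

$$N'_{ij}=\frac1n\#\{(k,l):h(Z_{ki}\wedge KA,\,Z_{lj}\wedge KA)>yz\}.$$

By Lemma 3.2, $\Pr[\max Z_{kj}>KA]\le K^{-\nu}+o(1)$. Outside this event, $N'_{ij}=N_{ij}(t_y)$ for all pairs. As $K$ is arbitrary, it suffices to treat $N'_{ij}$.

The condition defining $N'_{ij}$ forces both variables to exceed $yz_*/K$. By the comparison principle and (12),

$$\mathbb E\sum_{i<j}N'_{ij}=\Lambda_C(t_y)+o(1)=O(1).$$

Terms with disjoint index pairs are independent, so

$$\operatorname{Var}\sum_{i<j}N'_{ij}\le\mathbb E\sum_i\Big(\sum_{j\ne i}N'_{ij}\Big)^2\le p^2\,\mathbb E[(N'_{12})^2]+p^3\,\mathbb E[N'_{12}N'_{13}].\tag{14}$$

Writing $U_j$ for the $j$th normalized column, we have $N'_{12}\le C\|U_1\|_r^r\|U_2\|_r^r/(nt^r)$. By (11), this is at most a deterministic $o(1)$: always if $r=2$, and w.o.p. by Lemma 3.1(b) if $r<2$. So the first term on the right of (14) tends to zero.

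For the second term, $\mathbb E[N'_{12}\mid\text{column }1]=\sum_kf(Z_{k1})$, where

$$f(u)=\Pr[h(u\wedge KA,\,Z_{12}\wedge KA)>yz].$$

The function $f$ is nondecreasing and vanishes below $yz_*/K$. It satisfies $n\mathbb Ef(Z_{11})=O(p^{-2})$, and $\sup f=o(1/p)$ by (12). Integrating the joint bound of Lemma 3.2 over the level sets of $f$ gives

$$p^3\,\mathbb E[N'_{12}N'_{13}]\le p^3\Big(\sup f\cdot n\mathbb Ef(Z_{11})+C\big(n\mathbb Ef(Z_{11})\big)^2\Big)+O(n^{-\infty})\to0.\qquad\square$$

## 4. From Collisions to Correlations.

We use three facts about $S=\sum_kd_{k\pi(k)}$, where $\pi$ is a uniform permutation and $|d_{kl}|\le s$. Put $v=n^{-1}\sum d_{kl}^2$ and $\sigma_S^2=\operatorname{Var}S$.

First, the classical variance formula gives $\sigma_S^2\le nv/(n-1)$, with equality if all row and column sums vanish. Second, by [2, Theorem 4.3], there is an absolute $c>0$ with

$$\Pr[|S-\mathbb ES|\ge x]\le4\exp\big(-cx^2/(v+sx)\big).\tag{15}$$

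Third, [7, Section 4.1], applied to the doubly centered array, whose entries are bounded by $4s$, gives

$$\Pr[S-\mathbb ES\ge x\sigma_S]=\bar\Phi(x)\Big(1+O\big((1+x^3)s/\sigma_S\big)\Big),\qquad0\le x\le(\sigma_S/4s)^{1/3}.\tag{16}$$

### 4.1. *A single pair.*

For a level $t$, let $q_{ij}=\Pr[|R_{ij}|>t\mid\mathcal F]$ and $g=2\chi\bar\Phi(t\sqrt n)$. Note that $g=O(p^{-2})$.

**Proposition 4.1.** *Fix $\epsilon\in(0,1/2)$, and let $e_{ij}\ge0$ be the least number with*

$$g+N_{ij}(t_{1+\epsilon})-e_{ij}\le q_{ij}\le g+N_{ij}(t_{1-\epsilon})+e_{ij}.$$

*Then $\sum_{i<j}e_{ij}\to0$ in probability. If $\nu\ne4\gamma+2$, the convergence holds in mean.*

*Proof.* Fix a pair and put $d_{kl}=U_{ki}U_{lj}$. Given $\mathcal F$, the coefficient $R_{ij}$ has the law of $R=\sum_kd_{k\pi(k)}$.

Let $s=t/\ln^3n$. Call a cell $(k,l)$ *big* if $|W_{ki}W_{lj}|>s$, and *hit* if $\pi(k)=l$. Big cells have $|d_{kl}|>s/2$, and the others have $|d_{kl}|\le s$. Let $R^0$ be the sum over hit cells that are not big, and let $\Delta=n^{-1}\sum_{\rm big}|d_{kl}|$. Since $\sum d_{kl}=0$,

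$$|\mathbb E_\pi R^0|\le\Delta,\qquad N_{ij}(s)\le2\Delta/s.\tag{17}$$

Passing to subsequences, we may assume that $t\to0$ or $\inf t>0$.

**Case 1: $t\to0$.**

*Step 1: the small cells.* We define *regular* columns so that, for some $\eta'>0$ and uniformly over pairs of regular columns,

$$\Delta\le sn^{-\eta'},\qquad\Pr\nolimits_\pi[|R^0|>\epsilon t/4]\le n^{-\eta'},\qquad\Pr\nolimits_\pi[|R^0|>t]=g+o(p^{-2}).\tag{18}$$

Suppose first that $\nu<4\gamma+2$. Call a column regular if $\|U_j\|_r\le n^{\eta/2}$, which holds w.o.p. Since $s\ge n^{-1/r+2\eta}$, we get $n^{-1}\sum|d_{kl}|^r\le s^rn^{-\eta}$. As $1\le r\le2$, it follows that $\Delta\le2sn^{-\eta}$, and that the array defining $R^0$ has $v\le s^2$. By (15), both probabilities in (18) are $O(n^{-\infty})$. So is $g$, by (11).

Suppose next that $\nu\ge4\gamma+2$. Fix $\eta_1>0$ with $2\eta_1<\min\{6\eta,\eta(\nu-2)/2\}$. Call a nonconstant column regular if

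$$\max_k|U_{kj}|\le n^{-2\eta},\qquad\sum_kU_{kj}^2\,\mathbf 1\{|U_{kj}|>n^{-1/2+\eta}\}\le n^{-\eta_1}.$$

By Lemma 3.1, for any $\delta>0$, w.o.p. $|U_{kj}|\le n^{-1/2+\delta}(|X_{kj}|+1)$ for all $k$. Also, the sum

$$\sum_kX_{kj}^2\,\mathbf 1\{n^{\eta/2}<|X_{kj}|\le n^{1/2-3\eta}\}$$

has mean at most $n^{1-\eta(\nu-2)/2+o(1)}$ and terms at most $n^{1-6\eta}$. By Chernoff's bound it is at most $n^{1-2\eta_1}$ w.o.p. Hence a column is irregular with probability at most

$$nF(n^{1/2-3\eta})+O(n^{-\infty})=n^{1-\nu/2+3\nu\eta+o(1)}.\tag{19}$$

For small $\eta$ this is $o(1/p)$, and it is $o(p^{-2})$ if $\nu>4\gamma+2$.

For a regular pair, both factors of a big cell exceed $n^{-1/2+\eta}$ in absolute value. Thus $\sum_{\rm big}d_{kl}^2\le n^{-2\eta_1}$. Since $ns^2\ge\ln^{-6}n$, this gives $\Delta\le sn^{-\eta_1}$. By (15) with $v\le1/n$,

$$\Pr\nolimits_\pi[|R^0|>\epsilon t/4]\le4\exp\big(-c\min(\epsilon^2nt^2,\ \epsilon\ln^3n)\big).$$

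This proves the second claim of (18). It also proves the third along subsequences with $nt^2/\ln n\to\infty$.

It remains to treat $nt^2\asymp\ln n$. We have $\operatorname{Var}_\pi R=1/(n-1)$ and $\operatorname{Var}_\pi(R-R^0)\le n^{-2\eta_1}/(n-1)$. So $R^0$ has standard deviation $n^{-1/2}(1+O(n^{-\eta_1}))$. Apply (16) to $\pm R^0$ at $x=t\sqrt n\,(1+O(n^{-\eta_1}))$. Since $x^3s\sqrt n=O(1/\ln n)$, we get $\Pr_\pi[|R^0|>t]=(1+o(1))g$. This proves (18).

*Step 2: the big cells.* Consider a regular pair, and let $J$ be the number of big cells hit. Let $\mathcal E$ be the event that $J\ge2$, or that $J\ge1$ and $|R^0|>\epsilon t/2$.

Condition on a given big cell being hit. Another is then hit with probability at most $2N_{ij}(s)$. Moreover, the conditioned permutation can be obtained from a uniform one by at most one transposition, which changes $R^0$ by at most $4s$. By (17) and (18), $\mathcal E$ has conditional probability at most $5n^{-\eta'}$. Summing over big cells,

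$$\mathbb E_\pi[J\mathbf 1_{\mathcal E}]\le5n^{-\eta'}N_{ij}(s).$$

Let $J_\pm$ count the hit cells with $|W_{ki}W_{lj}|>t_{1\pm\epsilon}$, so that $\mathbb E_\pi J_\pm=N_{ij}(t_{1\pm\epsilon})$. Since $t_{1\pm\epsilon}\sim(1\pm\epsilon)t$, outside $\mathcal E$ we have

$$\mathbf 1\{|R^0|>t\}+J_+\le\mathbf 1\{|R|>t\}\le\mathbf 1\{|R^0|>t\}+J_-.$$

On $\mathcal E$ these inequalities fail by at most $2J$. Therefore

$$e_{ij}\le10n^{-\eta'}N_{ij}(s)+o(p^{-2}).$$

*Step 3: summation over pairs.* In a big cell of a regular pair, both $Z_{ki}$ and $Z_{lj}$ exceed $n^{-1/r+\eta}$. The comparison principle gives

$$\mathbb E\sum_{\text{regular pairs}}N_{ij}(s)\le CH_\infty(s)+o(1).\tag{20}$$

As $t\to0$, (10) forces $M\to0$ and $b^2s\ge cm^2/\ln^3n$. Since $m^{2\nu}=np^2n^{o(1)}$, (8) bounds (20) by $n^{o(1)}$. Thus the regular pairs contribute $o(1)$ to $\mathbb E\sum e_{ij}$.

For the other pairs use $e_{ij}\le2+N_{ij}(t)$. If $\nu<4\gamma+2$, this is at most $n+2$, and irregular columns have probability $O(n^{-\infty})$. If $\nu\ge4\gamma+2$, then $N_{ij}(t)\le4/(nt^2)$, and (19) completes this case.

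**Case 2: $\inf t>0$.** Now $g=O(n^{-\infty})$, and (10) gives $z\ge cM$.

Condition on a cell $(k,l)$ being hit, and write $w=W_{ki}$, $w'=W_{lj}$. Projecting both columns on the centered indicator of that row gives

$$R=ww'+\sqrt{(1-w^2)(1-w'^2)}\,\rho,$$

where $\rho$ is the correlation after the row is deleted. Here $\mathbb E_\pi\rho^2\le1/(n-2)$, and the square root is at most $1-|ww'|$. Hence

$$(1-|\rho|)(1-|ww'|)\le1-|R|\le(1+|\rho|)(1-|ww'|).$$

The ratios $(1-t_{1\pm\epsilon})/(1-t)$ stay bounded away from $1$. So there is $\epsilon'>0$ such that, when $|\rho|\le\epsilon'$,

$$|ww'|>t_{1+\epsilon}\ \Longrightarrow\ |R|>t\ \Longrightarrow\ |ww'|>t_{1-\epsilon}.\tag{21}$$

The event $|\rho|>\epsilon'$ has conditional probability at most $C/n$.

For the lower bound on $q_{ij}$, note that $N_{ij}(t)\le C/n$. Bonferroni's inequality and (21) give $q_{ij}\ge(1-C/n)N_{ij}(t_{1+\epsilon})$. The total error tends to zero in mean, since $\mathbb E\sum N_{ij}(t)\le np^2\Pr[Z_{11}>z]^2=O(1)$.

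For the upper bound, we have $v\le1/n$ and $\Delta\le2/(ns)$. By (15), the event that $|R|>t$ with no big cell hit has probability $O(n^{-\infty})$.

Put $\delta=1/(4\nu)$. Call a column *active* if it has an entry larger than $mn^{-\delta}$ in absolute value. The distance from column $i$ to the span of $\mathbf 1$ and column $j$ is $D_i(1-R_{ij}^2)^{1/2}$. By Lemma 3.1(a), w.o.p. the event $|R_{ij}|>t$ therefore implies

$$D_i,\ D_j\ge zbn^{-\delta/2}\ge cmn^{-\delta/2}.$$

If there is also a big cell, then $\max_k|X_{ki}|\ge sD_i/4$, and likewise for $j$, so both columns are active. By (21),

$$q_{ij}\le N_{ij}(t_{1-\epsilon})+\frac CnN_{ij}(s)\,\mathbf 1\{i,j\text{ active}\}+e'_{ij},$$

where $e'_{ij}\ge0$ has mean $O(n^{-\infty})$. Here $N_{ij}(s)\le C(\ln n)^6/n$. The expected number of active pairs is at most $(npF(mn^{-\delta}))^2=n^{3/2+o(1)}$. So the total error has mean at most $n^{-1/2+o(1)}$. $\square$

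### 4.2. *Proof of Theorems 2.1 and 2.4.*

Take a level with $\Lambda(t)\to\lambda\in(0,\infty)$. Propositions 3.4 and 4.1, together with (13), give

$$\sum_{i<j}q_{ij}\to\lambda,\qquad Q:=\sum_i\Big(\sum_{j\ne i}q_{ij}\Big)^2\to0\quad\text{in probability}.\tag{22}$$

Given $\mathcal F$, the columns are independent and uniformly permuted. If we also fix the order of column $i$, then $R_{ij}$ and $R_{ik}$ are independent, and their laws do not depend on that order. Hence the coefficients are pairwise independent given $\mathcal F$. Each is also independent of the family of coefficients sharing no index with it.

We use the Chen–Stein bound [1, Theorem 2]. Suppose each indicator $I_u$ is independent of the family of those outside a neighborhood $B_u\ni u$. Then the total variation distance between $(I_u)$ and independent Poisson variables with the same means is at most

$$4\sum_u\sum_{u'\in B_u}\mathbb EI_u\,\mathbb EI_{u'}+4\sum_u\sum_{u'\in B_u\setminus\{u\}}\mathbb E[I_uI_{u'}].$$

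Choose levels $t^{(1)}>\dots>t^{(k)}$ with $\Lambda(t^{(l)})\to\lambda_l$, where $0<\lambda_1<\dots<\lambda_k$. Put $t^{(0)}=1$ and $\lambda_0=0$. Apply the bound, conditionally on $\mathcal F$, to the indicators of $t^{(l)}<|R_{ij}|\le t^{(l-1)}$, with two indicators being neighbors when they share a column. By pairwise independence the bound is at most $8Q$, with $Q$ evaluated at $t^{(k)}$.

By (22), the numbers of coefficients in these intervals are asymptotically independent Poisson variables with means $\lambda_l-\lambda_{l-1}$. This proves the statement on the largest coefficients, and it shows that $\Pr[L_n\le t\mid\mathcal F]\to e^{-\lambda}$ in probability. Levels exist for every $\lambda$, and both functions of $t$ are monotone. So the convergence is uniform, which proves Theorem 2.1.

By Proposition 3.4, $\hat\Lambda(t)\to\lambda$ in probability for the same levels. Let $0<\lambda'<-\ln(1-\alpha)<\lambda''$. With probability tending to one, $\hat t$ lies between the levels for $\lambda''$ and $\lambda'$. All limit points of $\Pr[L_n>\hat t\,]$ thus lie in $[1-e^{-\lambda'},1-e^{-\lambda''}]$. This proves Theorem 2.4. $\square$

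## 5. The Phases and the Extremal Index.

### 5.1. *Proof of Theorem 2.2.*

If $\nu>4\gamma+2$, then (8) gives $\Lambda_C(n^{-1/2})\to0$.

Suppose next that $\nu\le4\gamma+2$ and $M\to0$. For fixed $u>0$ we have $H_\infty(u)\le np^2F(bu)^2\to0$, so $\tau_n\to0$. Put $z=\zeta(\tau_n)$ and $B=A\wedge1$. By (7) and (10), $bz/B\to\infty$, as in Section 3.2. Also $z/B^2\to0$. This is clear if $B=1$. If $B=A$ and $z\ge cA^2$ along a subsequence, then $\Lambda_C(\tau_n/2)=O(1/n)$, contrary to the definition of $\tau_n$.

Lemma 3.3(d) therefore applies, and $\Lambda_C(y\tau_n)\sim y^{-\nu}\Lambda_C(\tau_n)$ for each $y>0$. Since $\Lambda_C(\tau_n)\le1<\Lambda_C(y\tau_n)$ for $y<1$, we obtain

$$\Lambda_C(y\tau_n)\to y^{-\nu}.$$

When $\chi=1$, Mills' ratio gives $\Lambda_G(t)\to e^{-y/2}/\sqrt{8\pi}$ for $nt^2=4\ln p-\ln\ln p+y$. These limits, (11) and Theorem 2.1 prove (i) and (ii).

If $F(x)\sim c_0x^{-\nu}$, then (9) reads

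$$H_B(z)\sim\tfrac12c_0^2np^2(b^2z)^{-\nu}\,\nu\ln(B^2/z).\tag{23}$$

By (8) and (10), $z=M^2n^{o(1)}$ whenever $H_A(z)\asymp1$. Then (7) gives

$$\frac{\nu\ln(A^2/z)}{\ln n}\to1,\qquad\frac{\nu\ln(1/z)}{\ln n}\to\max(\nu,2)-2\gamma-1.\tag{24}$$

Taking $B=A\wedge1$ proves (4).

Finally, let $M\ge c$ and $z\asymp M$, so that $A/z\to\infty$ and $\Lambda_G(t)\to0$. Given $\xi>z$, the variable $(z/(\xi\wedge A))^2$ converges in law to $V$, where $\Pr[V\le v]=v^{\nu/2}$ on $[0,1]$. With $V'$ an independent copy,

$$H_A(z)=\tfrac12(M/z)^{2\nu}\Pr[V+V'+VV'/z^2<1]+o(1).$$

For fixed $t$, the substitution $V=z^2u$, $V'=z^2v$ gives (iii). For $t=1-y/(2M^2)$ with $M\to\infty$, we have $z^2\sim M^2/y$. The Dirichlet integral $\Pr[V+V'<1]=\Gamma(1+\nu/2)^2/\Gamma(1+\nu)$ then gives (iv). $\square$

### 5.2. *Proof of Theorem 2.3.*

Take a level with $\Lambda(t)\to\lambda>0$, and put

$$P_n=\binom p2\Pr[|R_{12}|>t]=\mathbb E\sum_{i<j}q_{ij}.$$

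By monotonicity, it suffices to show $P_n\to\lambda/\theta$ in (a) and (b), and $P_n\to\infty$ in (c). We use the convergence in mean in Proposition 4.1.

If $\nu>4\gamma+2$, then (8) gives $H_\infty(s)\to0$. By (19), (20) and $N_{ij}(t_y)\le C/(nt^2)$, we get $\mathbb E\sum N_{ij}(t_y)\to0$. Hence $P_n=\Lambda_G(t)+o(1)\to\lambda$.

If $\nu<4\gamma+2$, then (11) allows the comparison principle without truncation:

$$\mathbb E\sum_{i<j}N_{ij}(t_y)=(1+o(1))H_\infty(yz)+o(1).$$

In view of (13), it remains to compare $H_\infty$ with $H_A$.

For $\nu<2\gamma+2$ we have $A\to\infty$. By (12),

$$H_\infty(yz)-H_A(yz)\le np^2F(a)F(byz)\to0,$$

which completes (a).

In (b) and (c) we have $M\to0$ and $z=M^2n^{o(1)}$. Lemma 3.3(d) gives $H_\infty\sim H_1$ and $H_A\sim H_{A\wedge1}$ at $yz$. In (b), (23) and (24) then give $H_\infty(yz)/H_A(yz)\to\nu-2\gamma-1$.

In (c), put $\ell=\frac12\ln(b^2yz)$. Up to a factor not depending on $B$, the integral in (9) at $yz$ is asymptotic to

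$$\int_{|w|\le\frac12\ln(B^2/yz)}\exp\big(-\sqrt{\ell+w}-\sqrt{\ell-w}\,\big)\,dw.$$

By (24), the interval for $B=1$ extends that for $B=A$ by at least $c\ln n$ on each side. The integrand increases with $|w|$. Since $\ell\asymp\ln n$, it gains a factor $e^{c\sqrt{\ln n}}$ over the inner half of this extension. Hence $H_\infty(yz)/H_A(yz)\to\infty$. $\square$

## APPENDIX A: PROOFS

### A.1. Proof of Lemma 3.1.

Take $\lfloor n'/3\rfloor$ disjoint triples of coordinates. Each supports a unit vector orthogonal to $E$. Let $Y_l$ be the inner products of $\mathbf x$ with these vectors. They are independent, and $\operatorname{dist}(\mathbf x,E)^2\ge\sum Y_l^2$.

Each unit vector has a coordinate of size at least $1/\sqrt3$. Resampling the corresponding entry of $\mathbf x$ shows that, with $X'$ an independent copy of $X$,

$$\Pr[|Y_l|>u]\ge\tfrac12\Pr[|X-X'|>2\sqrt3\,u]\ge cF(u)\qquad(u>0).$$

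Put $G(x)=\mathbb E\min(X^2/x^2,1)$. Then $\mathbb Ee^{-Y_l^2/x^2}\le1-cG(x)$, and so

$$\Pr[\operatorname{dist}(\mathbf x,E)\le x]\le\exp(1-cnG(x)).$$

By Karamata's theorem, $G$ is regularly varying of index $-\beta$, and $nG(b)\asymp1$. Potter's bounds give

$$\Pr[\operatorname{dist}(\mathbf x,E)\le yb]\le\exp(1-cy^{-\beta/2}),\qquad1/b\le y\le1.\tag{25}$$

This proves (a).

For (b), w.o.p. half of the entries lie in a fixed bounded interval. Then $n\bar x^2\le C(D^2+n)$, and so $\|\mathbf x\|_2^2\le C(D^2+n)$. Since $\sqrt n\le Cb$, part (a) gives $\max(b,\|\mathbf x\|_2)\le n^\epsilon D$ w.o.p.

If $\beta<2$, the sum $\sum_k\min(|x_k|/b,1)^\beta$ has mean $n^{o(1)}$. By Chernoff's bound it is at most $n^\epsilon$ w.o.p. Since $|x_k|\le\max(b,\|\mathbf x\|_2)\min(|x_k|/b,1)$ and $\epsilon$ is arbitrary, the bound on $\|\mathbf x\|_\beta$ follows. The other two bounds follow from $\|\mathbf x\|_r\le\|\mathbf x\|_\beta$ and $|\bar x|\le(n')^{-1/r}\|\mathbf x\|_r$. $\square$

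### A.2. Proof of Lemma 3.2.

Let $\bar x'$ and $D'$ be computed from column 1 without its first entry. Then

$$Z_{11}=\sqrt{\frac{n-1}n}\,\frac{|X_{11}-\bar x'|}{D'}.$$

We first show that $(D'/b)^2\Rightarrow S$, where $0<S<\infty$ and $\mathbb ES^{-\nu/2}=1$. For $\nu\ge2$ this holds with $S=1$, by the law of large numbers or its version for slowly varying truncated means [8, Section VII.7]. For $\nu<2$, Lemma 3.1(b) shows that centering is negligible. The stable limit theorem [8, Section XIII.6], (2) and the reflection formula give

$$\mathbb Ee^{-wS}=\exp\big(-w^{\nu/2}/\Gamma(1+\nu/2)\big).$$

Consequently,

$$\mathbb ES^{-\nu/2}=\frac1{\Gamma(\nu/2)}\int_0^\infty w^{\nu/2-1}\,\mathbb Ee^{-wS}\,dw=1.$$

Now take any sequence $u\ge n^{-1/r+\eta}$, so that $bu\to\infty$. W.o.p., $D'\ge1$ and $|\bar x'|\le n^{-\eta/2}uD'$. On this event, the probability of $Z_{11}>u$ given the other entries lies between the two values $F((1\pm\delta_n)uD')$, for a deterministic $\delta_n\to0$. Its ratio to $F(bu)$ therefore converges in law to $S^{-\nu/2}$.

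By (6), this ratio is at most $C\max(1,b/D')^{\nu+1}$. By (25), every moment of $(b/D')\mathbf 1\{D'\ge1\}$ is bounded. The ratio is thus uniformly integrable, and the first claim follows.

For the second claim, let $D''$ be computed without the first two entries. Deleting an entry cannot increase $D$. So w.o.p. the event in question implies $|X_{11}|>uD''/2$, $|X_{21}|>vD''/2$ and $D''\ge1$. By independence, (6) and (25), this has probability at most $CF(bu)F(bv)$. Now apply the first claim. $\square$

### A.3. Proof of Lemma 3.3.

If $h(u,v)>z$, then $v>z\max(1,1/u)$. Conversely, $u>2z$ and $v>2z\max(1,1/u)$ imply $h(u,v)>z$. Write $P_*=F(bB)F(bz_*)$.

Fix $\delta\in(0,1]$ and an integer $J$. For $\lambda=\delta2^{-j}$, $1\le j\le J$, consider the disjoint events

$$\{\lambda B<\xi\le2\lambda B,\ \ \xi'>2z_*/\lambda\}.$$

For large $n$ they are contained in the event defining $H_{\delta B}(z)$. Each has probability asymptotic to $2^{-\nu}(1-2^{-\nu})P_*$. Since $J$ is arbitrary, $np^2P_*=o(H_{\delta B}(z))$, which contains (a).

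For $K\ge1$,

$$H_{KB}(z)-H_{\delta B}(z)\le np^2F(\delta bB)F(bz_*/K)=O(np^2P_*).$$

This proves (b).

By the comparison principle, replacing $\xi,\xi'$ by $\xi/y,\xi'/y$ multiplies $H_B(z)$ by $y^{-2\nu}+o(1)$. Since $h(u/y,v/y)\le h(u,v)/y$, the result is at most $H_{yB}(yz)\sim H_B(yz)$. This proves (c).

For (d), the first claim follows from $H_\infty(z)-H_1(z)\le np^2F(b)F(bz)$ and (a). Now let $B\le1$, fix a small $\delta$, and condition on $\xi$. The ranges $\xi>\delta B$ and $\xi\le z_*/\delta$ contribute $O_\delta(P_*)$ to the probability. The corresponding end pieces of the integral in (9) are also $O_\delta(P_*)$. By (a), both can be ignored.

In the remaining range, the event is

$$\xi'>z\sqrt{\frac{1+\xi^2}{\xi^2-z^2}}=(1+O(\delta^2))\frac z\xi.$$

Its conditional probability is $(1+O(\delta^2)+o(1))F(b^2z/|X|)$. Cut the range of $|X|$ into intervals $I=(x,(1+\delta)x]$, absorbing any remainder in the end pieces. Uniformly over these intervals,

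$$\Pr[|X|\in I]=(1+O(\delta)+o(1))\,\nu\int_IF(w)\frac{dw}w,$$

and $F(b^2z/w)$ varies on $I$ by a factor $1+O(\delta)+o(1)$. Summing and letting $\delta\to0$ gives the integral formula. Replacing $z$ by $yz$ multiplies the integrand by $y^{-\nu}+o(1)$ and changes an end piece by $O(P_*)$. This completes (9). $\square$

### A.4. Proof of Proposition 2.5.

Here $\beta=\nu<1$. Lemma 3.1 and (8) remain valid, as they use no condition on $\gamma$. Let $\mathbf v_j$ be column $j$ divided by its Euclidean norm, and let $T_j$ be the sum of its coordinates. Then

$$nR_{ij}=\frac{n\langle\mathbf v_i,\mathbf v_j\rangle-T_iT_j}{\sqrt{(1-T_i^2/n)(1-T_j^2/n)}}.$$

By Lemma 3.1(b), w.o.p. $|T_j|\le\|\mathbf v_j\|_\nu\le n^\epsilon$ for all $j$. On this event, subadditivity of $x^\nu$ gives

$$\mathbb E\big[|n\langle\mathbf v_i,\mathbf v_j\rangle|^\nu\mid\mathcal F\big]\le n^{\nu-1}\|\mathbf v_i\|_\nu^\nu\|\mathbf v_j\|_\nu^\nu\le n^{\nu-1+2\epsilon}.$$

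This is $o(p^{-2})$ for small $\epsilon$. A union bound proves $nL_n-T_{(1)}T_{(2)}\to0$ in probability.

Since $\nu<1$, the sums $\sum_k|X_{kj}|/b$ are tight. So for a large constant $K$, with probability bounded below, one entry of column $j$ exceeds $3Kb$ in absolute value while the absolute values of the others sum to at most $Kb$. In that case $|T_j|\ge1/2$. As the columns are independent, $\Pr[L_n>1/(5n)]\to1$. On the other hand, $\chi=0$, and (8) gives $\Lambda(1/(5n))\to0$. $\square$
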